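# A logarithmic lower bound for small linear relaxations of the metric quadratic selective travelling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Quadratic Selective Travelling Salesman Problem (QSTSP), a cycle through at most $b$ of $n$ nodes collects rewards for its nodes and its pairs of nodes. Mak and Thomadsen found five classes of facets for this problem. We ask how much further constraints can achieve. For metric costs and non-negative rewards, the gap of a relaxation is the worst factor by which it overestimates the best ratio of reward to cost. We prove that every objective-independent linear relaxation with at most $b^{\gamma\log b/(\log\log b)^2}$ inequalities has gap $\Omega(\log b)$, where $\gamma>0$ is a constant. This holds with arbitrary extra variables, and even after adding all five classes and complete descriptions of the associated quadratic knapsack and circuit polytopes. When $b$ is at least a fixed fraction of $n$, two of the five classes already give gap $O(\log n)$. In that range they are therefore optimal, up to a constant factor, among all linear relaxations of polynomial size.

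**Keywords** Quadratic selective travelling salesman · Polyhedral analysis · Extended formulations · Lower bounds

## 1. Introduction

In the QSTSP one chooses a cycle through at most $b$ of $n$ nodes. The cycle earns a reward for each node on it and for each pair of nodes on it, adjacent or not, and it pays for the edges it uses. The empty cycle is allowed.

The choice of nodes is a cardinality constrained quadratic knapsack problem. The routing is a cardinality constrained circuit problem (Bauer et al., 2002). Mak and Thomadsen (2006) studied the polytope of the combined problem and found five classes of facets, with the aim of improving its linear programming bounds.

The QSTSP arose as a subproblem in a branch-and-price method for ring networks (Stidsen and Thomadsen, 2005). In pricing, one needs to know whether any cycle has positive profit. We measure a relaxation accordingly. Its *gap* is the factor by which the costs of an unprofitable instance may have to be raised before the relaxation certifies that there is no profit. Throughout, costs are metric, rewards are non-negative, and the relaxation is fixed before the objective is known.

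We prove the following.

1. The relaxation of Mak and Thomadsen has gap $O((n/b)^2\log n)$ and $\Omega((n/b)^2)$ (Theorems 3.1 and 3.2).
2. Add to it all facets of the quadratic knapsack and circuit polytopes, any extra variables, and any $b^{\gamma\log b/(\log\log b)^2}$ further inequalities. The gap is still $\Omega(\log b)$ (Theorem 4.1).
3. With $b^{\gamma\log b/(\log\log b)^4}$ further inequalities, the gap is $\Omega(\log b/\log\log b)$ even for points in the Euclidean plane (Theorem 4.1).

Thus, for $b\ge\varepsilon n$ with $\varepsilon>0$ fixed, the best gap of a linear relaxation of polynomial size is $\Theta(\log n)$, and the known facets attain it. No complexity assumption is used.

Exact descriptions of travelling salesman polytopes are known to be large (Fiorini et al., 2015), but this does not rule out good approximations. For the metric TSP, Pelleriti and Pokutta (2026) exclude the factor 1.0088 for linear and semidefinite programs of subexponential size. The closest study of our measure is by Könemann et al. (2017). They prove a lower bound of 4 on the analogous Lagrangian factor of the cut relaxation for prize-collecting Steiner forest. Gholami and Hajiaghayi (2026) prove a logarithmic integrality gap for the natural relaxation of priority Steiner tree. These last two results each concern one given relaxation, whereas ours concerns all small ones.

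Several of our ingredients are borrowed. The upper bound uses a standard threshold argument (compare Chekuri et al., 2010). The two geometries come from the online Steiner tree lower bounds of Imase and Waxman (1991) and Alon and Azar (1993). The rewards follow a random lift of a graph (Bilu and Linial, 2006; Agarwal et al., 2019). Locally consistent distributions on graphs of large girth go back to Fernandez de la Vega and Kenyon-Mathieu (2007) and Charikar et al. (2009). The passage from them to arbitrary linear programs adapts Chan et al. (2016), Göös et al. (2016), Kothari et al. (2017) and Brown-Cohen and Raghavendra (2020).

To obtain the full logarithm, we need local distributions whose quality does not deteriorate when the alphabet is as large as the graph. Their construction, and their use in coupling many copies of the geometry, are the main new steps.

Section 2 gives the model and the definitions. Section 3 analyses the known facets, Section 4 treats arbitrary linear relaxations, and Section 5 concludes.

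## 2. Integer programming model and the relaxations

Let $G=(V,E)$ be the complete graph on $n$ nodes, and let $4\le b\le n$. We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $x(F)$ for $\sum_{e\in F}x_e$. Also $[m]=\{1,\dots,m\}$, and $\log$ has base 2.

A cycle is either empty or has at least three nodes. In its incidence vector $(x,y,z)$, the part $x$ marks its edges, $y$ its nodes, and $z$ all pairs of its nodes. With node-rewards $r$, edge-rewards $w$ and costs $c$, the QSTSP is the following program in binary variables.

$$\max\quad r\cdot y+w\cdot z-c\cdot x \tag{1}$$

$$\text{s.t.}\quad x(\delta(i))=2y_i,\qquad \forall i\in V \tag{2}$$

$$y_i+y_j-1\le z_{ij}\le y_i,\qquad \forall i\ne j \tag{3}$$

$$x(\delta(S))\ge 2(y_i+y_j-1),\qquad \forall S\subset V,\ i\in S,\ j\notin S \tag{4}$$

$$y(V)\le b. \tag{5}$$

The convex hull of its solutions is $P_{QS}^{nb}$. The circuit polytope $P_C^{nb}$ is the convex hull of their parts $(x,y)$. For $U\subseteq V$, let $\langle U\rangle$ be the vector $(y,z)$ marking the nodes and pairs of $U$. The quadratic knapsack polytope $P_{QK}^{nb}$ is the convex hull of all $\langle U\rangle$ with $|U|\le b$.

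Three of the five classes of Mak and Thomadsen are valid inequalities for $P_{QK}^{nb}$, rewritten by means of (2). The other two are

$$x_e\le z_e,\qquad \forall e\in E, \tag{6}$$

$$x(\delta(S))\ge 2z_{ij},\qquad \forall S\subset V,\ i\in S,\ j\notin S. \tag{7}$$

We define

$$L^n=\{(x,y,z)\mid x\ge0,\ y\le 1,\ (2),\ (6),\ (7)\},$$

$$M^{nb}=\{(x,y,z)\in L^n\mid (y,z)\in P_{QK}^{nb},\ (x,y)\in P_C^{nb}\}.$$

Then $P_{QS}^{nb}\subseteq M^{nb}\subseteq L^n$. The relaxation with all the constraints of Mak and Thomadsen lies between $M^{nb}$ and $L^n$.

A *relaxation* is a polyhedron $Q\supseteq P_{QS}^{nb}$. The *size* of a polyhedron is the least number of inequalities in a linear system whose solution set projects onto it. Extra variables and equations are not counted. The size of an intersection is at most the sum of the sizes. Expressing (7) by one flow for each pair of nodes shows that $L^n$ has size at most $n^4$.

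**Definition 2.1.** An *instance* consists of rewards $r,w\ge0$ and costs $c\ge0$ that satisfy the triangle inequality. It is *unprofitable* if the optimal value of (1) is zero. For a relaxation $Q$, $\operatorname{gap}(Q)$ is the infimum of all $\rho$ such that, for every unprofitable instance,

$$r\cdot y+w\cdot z\le\rho\,c\cdot x\qquad\forall (x,y,z)\in Q.$$

## 3. Results for the known facets

In this section we bound the gap of $L^n$ from above. We then show how to turn a point into a point of $M^{nb}$ by adding triangles.

We use a theorem of Agrawal et al. (1995) and Goemans and Williamson (1995). Given some pairs of nodes, suppose that $x'\ge0$ and that $x'(\delta(S))\ge1$ whenever $S$ separates a given pair. Then some forest of cost at most $2c\cdot x'$ connects every given pair.

**Theorem 3.1.** *As a relaxation of $P_{QS}^{nb}$, the polytope $L^n$ has gap at most $(n/b)^2(40+16\ln n)$.*

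**Proof:** Fix an unprofitable instance and a point $(x,y,z)\in L^n$. Put $\tau=2(n/b)^2$.

*Step 1.* Every cycle has reward at most $\tau$ times its cost. To see this for a cycle with more than $b$ nodes, keep $b$ of them at random and shortcut the others. The cost does not increase, and each node and each pair survives with probability at least $b(b-1)/n^2\ge1/\tau$.

*Step 2.* Let $\lambda_i$ be the second smallest cost in $\delta(i)$. Constraints (2), (6) and (7) give $x_e\le y_i$ for $e\in\delta(i)$. Hence the edges of $\delta(i)$ other than the cheapest carry weight at least $y_i$, and

$$\sum_i\lambda_iy_i\le2c\cdot x. \tag{8}$$

Let $T$ be a tree containing $i$. Adding the two cheapest edges at $i$, doubling all edges and shortcutting gives a cycle through all nodes of $T$. The total reward of the nodes and pairs of $T$ is therefore at most

$$\tau\,(2c(T)+4\lambda_i). \tag{9}$$

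Taking $T=\{i\}$ and using (8), we get $r\cdot y\le8\tau\,c\cdot x$.

*Step 3.* For $t>0$ let $E_t=\{e\mid z_e\ge t\}$. Put $x^t_e=\min\{1,x_e/t\}$ if $x_e\ge t/n^2$, and $x_e^t=0$ otherwise. If $S$ separates a pair of $E_t$, then $x(\delta(S))\ge2t$, while the discarded edges have total weight less than $t$. Thus $x^t(\delta(S))\ge1$, and a forest of cost at most $2c\cdot x^t$ connects all pairs of $E_t$.

Each component that contains such a pair has a node $i$ with $y_i\ge t$. By (9),

$$w(E_t)\le4\tau\Big(c\cdot x^t+\sum_{i:\,y_i\ge t}\lambda_i\Big).$$

We integrate over $t>0$, using (8) and $\int_0^\infty x_e^t\,dt=(1+2\ln n)x_e$. This gives $w\cdot z\le\tau(12+8\ln n)\,c\cdot x$. Adding the bound on $r\cdot y$ proves the theorem. □

For a set $T$ of four nodes, let $\Delta_T$ be the sum of the incidence vectors of the four triangles in $T$.

**Proposition 3.1.** *Let $p=(x,y,z)\ge0$ with $z\le1$, where $x$ is a non-negative combination of cycles with at most $b$ nodes. Let $\mathcal T$ be a family of four-node sets covering every node $i$ with $z(\delta(i))>0$. If*

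$$p'=p+n\sum_{T\in\mathcal T}\Delta_T$$

*satisfies (2), (6) and (7), then $\eta p'\in M^{nb}$ for all sufficiently small $\eta>0$.*

**Proof:** Both $P_C^{nb}$ and $P_{QK}^{nb}$ contain the origin. It therefore suffices to write the corresponding parts of $p'$ as non-negative combinations of their vertices. For $P_C^{nb}$ this follows from the assumption on $x$ and from (2). For $P_{QK}^{nb}$, write

$$(y,z)=\sum_{ij\in E}z_{ij}\langle\{i,j\}\rangle+\sum_{i\in V}\big(y_i-z(\delta(i))\big)\langle\{i\}\rangle .$$

The $(y,z)$-part of $\Delta_T$ is $2\langle T\rangle+\sum_{i\in T}\langle\{i\}\rangle$. Since $z(\delta(i))\le n$, the added terms make every coefficient non-negative. All sets used have at most $4\le b$ nodes. □

**Theorem 3.2.** *If $n\ge8$, then $\operatorname{gap}(M^{nb})\ge(n^2-1)/b^2$.*

**Proof:** Split $V$ into two sides of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Give each crossing edge cost 1 and reward $8/b^2$, and set all other data to zero. A feasible cycle meeting both sides has cost at least 2 and reward at most 2. Hence the instance is unprofitable.

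Take the incidence vector of a triangle meeting both sides, and obtain $p$ by raising $z_e$ to 1 on every crossing edge. Let $\mathcal T$ consist of all four-node sets within a side. Apart from the raised coordinates, $p'$ is a sum of cycles. So it satisfies (2), (6), and (7) for pairs within a side. It also satisfies (7) for crossing pairs, because every cut has weight at least 2.

By Proposition 3.1, a positive multiple of $p'$ lies in $M^{nb}$. Its ratio of reward to cost is $4\lfloor n^2/4\rfloor/b^2$. □

## 4. Results for arbitrary linear relaxations

In this section we prove the lower bound. Our instances consist of a chain of cells. Each cell can be crossed cheaply along any of $2^d$ routes, indexed by strings of $d$ bits. Certain pairs of cells earn a reward at level $i$ when the first $i$ bits of their routes satisfy a linear equation. No cycle can exploit many levels at once, but a small linear program behaves as if half of the equations held at all $d$ levels.

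Propositions 4.1–4.3 concern the equations, and Propositions 4.4 and 4.5 concern the geometry. Throughout, $d$ is a sufficiently large integer, and

$$\Gamma=\mathbb Z_2^d,\qquad m=q=2^d,\qquad D=d^4,\qquad k=\Big\lfloor\frac{d}{300\log^2d}\Big\rfloor,\qquad N=q^{36}.$$

Here $m$ will count cells and $q$ will count routes. Expectations are uniform unless a distribution is named.

A *character* of a group $\mathbb Z_2^j$ is a homomorphism to $\{1,-1\}$. The characters form an orthonormal basis of the real functions on the group. A character of $\Gamma^m$ has the form $\chi(\sigma)=\prod_v\chi_v(\sigma_v)$. Its *support* is $\{v\mid\chi_v\ne1\}$, and $|\chi|$ denotes the size of the support.

**Proposition 4.1.** *There is a graph $H$ on $[m]$ with maximum degree at most $D$, at least $mD/4$ edges, and no cycle of length at most $50k\log d$. Its edges can be given values $s_{uv}\in\Gamma$ such that, for every character $\chi\ne1$ of $\Gamma$ and every $\xi\in\mathbb R^m$,*

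$$\sum_{uv\in E(H)}\chi(s_{uv})\,\xi_u\xi_v\le\frac{D}{2d}\sum_v\xi_v^2. \tag{10}$$

**Proof:** Let $g=\lfloor50k\log d\rfloor\le d/(6\log d)$. Take $H$ edge-maximal subject to the conditions on degrees and cycles. Any two nodes of degree less than $D$ are at distance less than $g$, since otherwise they could be joined. There are thus at most $D^g\le2^{2d/3}\le m/2$ such nodes, and $H$ has at least $mD/4$ edges.

Choose the $s_e$ independently and uniformly. For fixed $\chi\neq1$, the $\chi(s_e)$ are independent uniform signs. By Tropp (2012, Theorem 4.1), for symmetric $m\times m$ matrices $\Lambda_e$,

$$\Pr\Big[\lambda_{\max}\Big(\sum_e\chi(s_e)\Lambda_e\Big)\ge t\Big]\le m\exp\Big(-\frac{t^2}{2\|\sum_e\Lambda_e^2\|}\Big).$$

Let $\Lambda_e$ be the adjacency matrix of the single edge $e$, so that $\sum_e\Lambda_e^2$ is the diagonal matrix of degrees. With $t=D/d$, the probability that (10) fails for some $\chi$ is at most $4^d\exp(-d^2/2)<1$. □

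We fix $H$ and $s$. The next result gives a signed density that looks like a probability density on every small set of coordinates.

**Proposition 4.2.** *There is a function $\Phi:\Gamma^m\to\mathbb R$ with $\mathbb E\,\Phi=1$ such that:*

(a) *$\mathbb E[\Phi h]\ge0$ for every $h\ge0$ that depends on at most $2k$ coordinates;*

(b) *$\mathbb E\big[\Phi\cdot\mathbf 1[\sigma_u+\sigma_v=s_{uv}]\big]\ge1/2$ for every $uv\in E(H)$.*

**Proof:** Let $\ell=24k$ and $\varphi(j)=\max\{0,1-j/\ell\}^{12k}$. For $e=uv$ put $g_e(\sigma)=q\,\mathbf 1[\sigma_u+\sigma_v=s_e]-1$, and let $g_F=\prod_{e\in F}g_e$. Define

$$\Phi=\sum_{F\subseteq E(H)}\varphi(|F|)\,g_F .$$

Only sets with fewer than $\ell$ edges contribute, and these are forests. Call a node of degree one in $F$ a *leaf* of $F$. Averaging over the coordinate of a leaf gives

$$\mathbb E[h\,g_F]=0\quad\text{if $F$ has a leaf on whose coordinate $h$ does not depend.} \tag{11}$$

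In particular $\mathbb E\,\Phi=1$. In (b), the only contributing sets are $\emptyset$ and $\{uv\}$, because $H$ has no other short path from $u$ to $v$. The expectation is therefore $1/q+\varphi(1)(1-1/q)\ge\varphi(1)\ge1/2$.

To prove (a), let $h\ge0$ depend only on the coordinates in $S$, where $1\le|S|\le2k$. Let $H_S$ consist of $S$ and all paths of length at most $\ell$ between nodes of $S$. Its nodes outside $S$ have degree at least two. Cut $H_S$ at the nodes of $S$ and at the nodes of degree at least three, and call the resulting paths *segments*.

*Step 1. There are at most $12k$ segments.* Every node of $H_S$ is within distance $\ell/2$ of $S$. So $H_S$ has a spanning forest of $|S|$ trees, rooted at the nodes of $S$ and of depth at most $\ell/2$. Let $e'$ be the number of edges outside this forest.

Contracting the trees gives a multigraph with $|S|$ nodes and $e'$ edges. If $e'>2|S|$, it has a subgraph of minimum degree at least three. It then has a cycle of length at most $2\log|S|+2\le2\log d$. This yields a cycle in $H$ of length at most $2(\ell+1)\log d\le50k\log d$, which is impossible. Hence $e'\le4k$.

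Counting degrees in $H_S$ gives

$$\sum_{v\in S}\deg v+\sum_{v\notin S}(\deg v-2)=2e'.$$

As $\deg v\le3(\deg v-2)$ when $\deg v\ge3$, the segments have at most $6e'$ ends in total. Their number is at most $3e'\le12k$.

*Step 2. Positivity.* Let $\mathcal F$ be the family of unions of segments. A forest with fewer than $\ell$ edges and all leaves in $S$ lies in $H_S$. An edge set of $H_S$ with all leaves in $S$ belongs to $\mathcal F$. By (11),

$$\mathbb E[\Phi h]=\sum_{F\in\mathcal F}\varphi(|F|)\,\mathbb E[h\,g_F].$$

Choose $(\xi_0,\dots,\xi_{12k})$ uniformly from the simplex $\{\xi\ge0\mid\sum_j\xi_j=\ell\}$. Number the segments from 1, and keep segment $j$ if its length is at most $\xi_j$. Let $F^*$ be the union of the kept segments.

For $F\in\mathcal F$, the event $F\subseteq F^*$ is a copy of the simplex scaled by $1-|F|/\ell$, or is empty. Its probability is therefore $\varphi(|F|)$. (This is the classical survival function of the simplex; see McNeil and Nešlehová, 2009.) Using (11) again for the edge sets of $H_S$ outside $\mathcal F$, we obtain

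$$\mathbb E[\Phi h]=\mathbb E_{F^*}\,\mathbb E\Big[h\sum_{F\subseteq F^*}g_F\Big]=\mathbb E_{F^*}\,\mathbb E\Big[h\prod_{e\in F^*}(1+g_e)\Big]\ge0.\qquad\square$$

For a table $Y\in\Gamma^{m\times N}$ and a vector $a\in[N]^m$, write $Y_a=(Y_{v,a_v})_{v\in[m]}\in\Gamma^m$.

**Proposition 4.3.** *Let $f:\Gamma^m\to\mathbb R$ be a sum of functions of at most two coordinates, with $f\le1$ and $\mathbb E[\Phi f]\le-1$. If*

$$f(Y_a)=\sum_{j=1}^RA_j(a)B_j(Y)\qquad\forall a,\,Y,$$

*where all $A_j$ and $B_j$ are non-negative, then $R\ge q^k/2$.*

**Proof:** Delete from the character expansion of $\Phi$ all terms with $|\chi|>2k$. This preserves $\mathbb E\,\Phi$, $\mathbb E[\Phi f]$ and Proposition 4.2(a). Applying the latter to $1\pm\chi$ shows that every remaining coefficient has absolute value at most 1. Hence $|\Phi|\le(mq)^{2k}=q^{4k}$.

Write $t^-=\max\{0,-t\}$. We claim that every $A:[N]^m\to[0,1]$ satisfies

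$$\mathbb E_Y\big(\mathbb E_a[A(a)\Phi(Y_a)]\big)^-\le2q^{-k}. \tag{12}$$

The claim suffices. Discard zero terms and scale so that $\max A_j=1$. Then $B_j\le1$, because $f\le1$. Since $Y_a$ is uniform for each $a$,

$$-1\ge\mathbb E[\Phi f]=\sum_j\mathbb E_Y\Big[B_j(Y)\,\mathbb E_a[A_j(a)\Phi(Y_a)]\Big]\ge-2Rq^{-k}.$$

*Step 1. Decomposing $A$.* Suppose that $\mathbb EA>N^{-k/2}$, and let $\pi$ be the distribution proportional to $A$. Choose a maximal set $I\subseteq[m]$, possibly empty, such that $\pi(a_I=\alpha)\ge N^{-|I|/2}$ for some $\alpha\in[N]^I$. As $\pi(a_I=\alpha)<N^{-|I|+k/2}$, we have $|I|<k$. By maximality, the conditional distribution $\mu=\pi(\,\cdot\mid a_I=\alpha)$ satisfies

$$\mu(a_J=\beta)\le N^{-|J|/2}\qquad\forall J\subseteq[m]\setminus I,\ \beta\in[N]^J. \tag{13}$$

Set $A$ to zero on $\{a_I=\alpha\}$ and repeat. The support shrinks, so the process ends. It expresses the original measure $A/N^m$ as a non-negative combination of such distributions $\mu$, of total weight at most 1, plus a remainder of mass at most $N^{-k/2}$. The remainder contributes at most $q^{4k}N^{-k/2}=q^{-14k}$ to (12).

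*Step 2. One distribution and one table.* Fix $\mu$, with its $I$ and $\alpha$, and fix $Y$. Let

$$h(\sigma)=q^{|I|}\,\mathbf 1[\sigma_v=Y_{v,\alpha_v}\ \forall v\in I].$$

For each character $\chi$ with support disjoint from $I$, let $Z_\chi=\mathbb E_{a\sim\mu}\,\chi(Y_a)$. The density of $Y_a$ under $\mu$ is $h\sum_\chi Z_\chi\chi$. Hence

$$\mathbb E_{a\sim\mu}\Phi(Y_a)=\mathbb E[\Phi h]+\sum_{\chi\ne1}Z_\chi\,\mathbb E[\Phi h\chi].$$

If $|\chi|\le k$, Proposition 4.2(a) applied to $h(1\pm\chi)$ gives $|\mathbb E[\Phi h\chi]|\le\mathbb E[\Phi h]$. For every $\chi$ we have $|\mathbb E[\Phi h\chi]|\le q^k$, because $h$ is a signed sum of $q^{|I|}$ characters.

Put $Z=\sum_{\chi\ne1}q^{2|\chi|}|Z_\chi|$, and suppose that $Z\le1$. Then $\mathbb E[\Phi h]$ absorbs the terms with $1\le|\chi|\le k$, while $\sum_{|\chi|>k}|Z_\chi|\le q^{-2k}$. Therefore $\mathbb E_{a\sim\mu}\Phi(Y_a)\ge-q^{-k}$.

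*Step 3. A random table.* If $\chi$ has support $J$, then

$$Z_\chi=\sum_{\beta\in[N]^J}\mu(a_J=\beta)\prod_{v\in J}\chi_v(Y_{v,\beta_v}).$$

This is a multilinear polynomial of degree $|J|$ in independent uniform signs. By (13), $\|Z_\chi\|_2\le N^{-|J|/4}=q^{-9|J|}$.

Bonami's inequality states that such a polynomial satisfies $\|Z_\chi\|_t\le(t-1)^{|J|/2}\|Z_\chi\|_2$ for $t\ge2$ (O'Donnell, 2014, Theorem 9.21). Thus $\|Z_\chi\|_{2k}\le q^{-8|J|}$. At most $q^{2j}$ characters have support of size $j$, so

$$\|Z\|_{2k}\le\sum_{j\ge1}q^{-4j}\le q^{-3}.$$

Markov's inequality gives $\Pr[Z>1]\le q^{-6k}$. Together with Step 2 and $|\Phi|\le q^{4k}$, this yields

$$\mathbb E_Y\big(\mathbb E_{a\sim\mu}\Phi(Y_a)\big)^-\le q^{-k}+q^{-2k}.$$

Summing over the decomposition of Step 1 proves (12). □

We now turn to the geometry. For $\beta\in\Gamma$, let $\beta|i$ denote its first $i$ bits. The edges of a graph with edge lengths are regarded as intervals.

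**Proposition 4.4.** *In a suitable graph with edge lengths, and also in the Euclidean plane, there are points $t_0,\dots,t_m$ with $t_0$ and $t_m$ at distance $m$, and $m$ disjoint open cells, with the following structure. For $i\in[d]$ and $\alpha\in\mathbb Z_2^i$, cell $v$ contains a set $X^v_\alpha$ of $\nu_i$ sites of level $i$, where $\nu_i$ depends only on the level. Moreover:*

(a) *for each $\beta\in\Gamma$, some walk of length at most 7 from $t_{v-1}$ to $t_v$ passes through all sites of $X^v_{\beta|1},\dots,X^v_{\beta|d}$;*

(b) *the open balls of radius $1/(2\nu_i)$ around the $2^i\nu_i$ sites of level $i$ in a cell are disjoint and lie in that cell.*

*A cell has at most $4^d$ sites in the graph, and at most $2(2d)^d$ sites in the plane.*

Sites of different levels are regarded as distinct even if their positions coincide.

**Proof:** For the graph, start with a path $t_0\dots t_m$ of unit edges, each labelled by the empty string. In round $i=1,\dots,d$, replace each edge by two parallel paths, each consisting of two edges of length $2^{-i}$. If the old edge had label $\alpha$, give the edges and midpoint of one path the label $\alpha0$, and those of the other the label $\alpha1$.

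Cell $v$ is what becomes of the edge $t_{v-1}t_v$, without its ends. Let $X^v_\alpha$ be its midpoints labelled $\alpha$, so that $\nu_i=2^{i-1}$. The edges labelled $\beta$ form a path of length 1, which proves (a). The ball around a site of level $i$ lies in the parts that replace its two edges of round $i$, and excludes their far ends. This proves (b).

In the plane, let $t_v=(v,0)$, let cell $v$ be the strip $(v-1,v)\times\mathbb R$, and let $\nu_i=d^i$. Put

$$X_\alpha^v=\Big\{\Big(v-1+(j-\tfrac12)d^{-i},\ \sum_{l\le i}\alpha_ld^{-l}\Big)\ \Big|\ j\in[d^i]\Big\}.$$

Sites of level $i$ are at least $d^{-i}$ apart and at least $d^{-i}/2$ from the boundary of the strip, which gives (b).

For (a), go up to height $\sum_l\beta_ld^{-l}\le1$, cross the strip, and come down. This has length at most 3. Each of the $d^i$ required sites of level $i$ lies at most $2d^{-i-1}$ below the crossing. Vertical detours to these sites cost at most $4/d$ per level, and at most 4 in total. □

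We fix either geometry. Let $V_0$ consist of nodes $t_0,\dots,t_m$ and of a node $(v,j,o)$ for each $v\in[m]$, each $j\in[N]$ and each site $o$ of cell $v$. Assume that $4|V_0|\le b$. We regard $V_0$ as a subset of $V$, and give each of its nodes three private *twins* in $V\setminus V_0$.

Each $a\in[N]^m$ defines costs $c^a$ and edge-rewards $w^a$ as follows. All node-rewards are zero.

1. Node $t_v$ is placed at the point $t_v$. Node $(v,j,o)$ is placed at $t_{v-1}$ if $j<a_v$, and at $t_v$ if $j>a_v$. If $j=a_v$, it is placed at $o$ and called *active*.
2. Twins are placed with their nodes, and all remaining nodes are placed at $t_0$. The cost $c^a$ is the distance.
3. For $uv\in E(H)$, $i\in[d]$ and $\alpha\in\mathbb Z_2^i$, each pair of active nodes with sites in $X^u_\alpha$ and $X^v_{\alpha+(s_{uv}|i)}$ has reward $1/(D\nu_i^2)$. All other pairs have reward zero.

**Proposition 4.5.** *For every $a$, the incidence vector of every cycle satisfies $w^a\cdot z\le\frac52\,c^a\cdot x$.*

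**Proof:** We may assume that the reward is positive, so that the cycle visits two different cells. Draw it as a closed curve of length $c^a\cdot x$, and let $L_v$ be its length inside cell $v$. Then $\sum_vL_v\le c^a\cdot x$.

Let $\theta_{vi}(\alpha)\in[0,1]$ be the fraction of sites in $X^v_\alpha$ whose active node is on the cycle, and put $\Theta_{vi}=\sum_\alpha\theta_{vi}(\alpha)$. The curve passes through each such site and also leaves the ball around it. It therefore has length at least $1/\nu_i$ in that ball. By Proposition 4.4(b),

$$\Theta_{vi}\le\min\{2^i,L_v\}. \tag{14}$$

For a character $\chi$ of $\mathbb Z_2^i$, put $\hat\theta_{vi}(\chi)=\sum_\alpha\theta_{vi}(\alpha)\chi(\alpha)$. The reward at level $i$ equals

$$\frac1D\sum_{uv\in E(H)}\sum_\alpha\theta_{ui}(\alpha)\,\theta_{vi}\big(\alpha+(s_{uv}|i)\big)=\frac{2^{-i}}D\sum_\chi\sum_{uv\in E(H)}\chi(s_{uv}|i)\,\hat\theta_{ui}(\chi)\,\hat\theta_{vi}(\chi).$$

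Since degrees are at most $D$, the term $\chi=1$ is at most $\frac12\sum_v2^{-i}\Theta_{vi}^2$. Every other $\chi$ defines a non-trivial character of $\Gamma$. By (10) and Parseval's identity, these terms sum to at most

$$\frac1{2d}\sum_v\sum_\alpha\theta_{vi}(\alpha)^2\le\frac1{2d}\sum_v\Theta_{vi}.$$

Finally, (14) gives $\frac1d\sum_i\Theta_{vi}\le L_v$ and

$$\sum_i2^{-i}\Theta_{vi}^2\le\sum_{2^i\le L_v}2^i+\sum_{2^i>L_v}2^{-i}L_v^2\le4L_v.$$

The total reward is thus at most $\frac52\sum_vL_v$. □

**Theorem 4.1.** *There are constants $\gamma>0$ and $b_0$ such that the following hold for all $n\ge b\ge b_0$ and every relaxation $Q$ of $P_{QS}^{nb}$.*

(i) *If $Q$ has size at most $b^{\gamma\log b/(\log\log b)^2}$, then $\operatorname{gap}(Q\cap M^{nb})\ge\gamma\log b$.*

(ii) *If $Q$ has size at most $b^{\gamma\log b/(\log\log b)^4}$, then the gap of $Q\cap M^{nb}$ is at least $\gamma\log b/\log\log b$ already on instances whose costs are Euclidean distances in the plane.*

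**Proof:**

*Step 1. Parameters.* For (i), use the graph and $d=\lfloor(\log b)/40\rfloor$. Then $4|V_0|\le q^{40}\le b$. For (ii), use the plane and $d=\lfloor\log b/(2\log\log b)\rfloor$. Then $4|V_0|\le d^{2d}\le b$ for large $b$.

Since $\log(q^k)=dk=\Theta(d^2/\log^2d)$, a small $\gamma$ and a large $b_0$ ensure in both cases that

$$\operatorname{size}(Q)+b^4+1<q^k/2. \tag{15}$$

Let $Q_0$ be the set of points of $Q\cap L^n$ that vanish in every coordinate involving a node outside $V_0$. The points of $L^n$ with this property form a copy of $L^{|V_0|}$. Hence $\operatorname{size}(Q_0)\le\operatorname{size}(Q)+b^4$.

*Step 2. A family of cycles.* For each cell $v$ and each $\beta\in\Gamma$, order the sites of $X^v_{\beta|1},\dots,X^v_{\beta|d}$ along the walk of Proposition 4.4(a). Call this sequence *route* $\beta$.

A table $Y$ defines a cycle $C_Y$ as follows. It visits $t_0,\dots,t_m$ in order and then returns to $t_0$. Between $t_{v-1}$ and $t_v$ it visits, for $j=1,\dots,N$ in turn, the nodes $(v,j,o)$ with $o$ running through route $Y_{v,j}$. This cycle does not depend on $a$, and its incidence vector lies in $Q_0$.

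Under $c^a$ and $w^a$, the cost and reward of $C_Y$ depend only on $\sigma=Y_a$. The cost $K(\sigma)$ is $m$ plus the sum over $v$ of the length of route $\sigma_v$ from $t_{v-1}$ to $t_v$. Each of these lengths is at most 7. The reward is

$$W(\sigma)=\frac1D\sum_{uv\in E(H)}\sum_{i=1}^d\mathbf 1\big[(\sigma_u+\sigma_v)|i=s_{uv}|i\big].$$

Each indicator here is at least $\mathbf 1[\sigma_u+\sigma_v=s_{uv}]$. Propositions 4.1 and 4.2 therefore give

$$\mathbb E[\Phi K]\le8m,\qquad \mathbb E[\Phi W]\ge\frac1D\cdot\frac{mD}4\cdot\frac d2=\frac{md}8.$$

It follows that

$$f=\frac{16}{md}\Big(\frac d{128}K-W\Big)$$

satisfies $f\le1$ and $\mathbb E[\Phi f]\le-1$. It is also a sum of functions of at most two coordinates.

*Step 3. A point with a large ratio.* We use the factorization argument of Yannakakis (1991). Suppose that $w^a\cdot z\le\frac d{128}c^a\cdot x$ is valid on $Q_0$ for every $a$. Fix a smallest system for $Q_0$, and for each $Y$ fix a solution of it that projects to $C_Y$.

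By Farkas' lemma, the slack of the inequality for $a$ is a non-negative constant plus a non-negative combination of the slacks of the system. The multipliers depend only on $a$, and the slacks at the fixed solutions depend only on $Y$. This writes $f(Y_a)$ as in Proposition 4.3, with $R=\operatorname{size}(Q_0)+1$, contrary to (15).

Hence there are $a$ and $p=(x,y,z)\in Q_0$ with

$$w^a\cdot z>\frac d{128}\,c^a\cdot x. \tag{16}$$

*Step 4. Moving the point into $M^{nb}$.* Seymour (1979) proved that $x\ge0$ is a non-negative combination of cycles whenever $x(\delta(S))\ge2x_e$ for all $S$ and all $e\in\delta(S)$. This condition follows from (6) and (7). The cycles in the combination lie in $V_0$, so they have at most $b$ nodes.

Let $\mathcal T$ consist of the sets formed by a node of $V_0$ and its three twins. The vector $p'$ of Proposition 3.1 satisfies (2), (6) and (7), since each of its summands does. Thus $\eta p'\in M^{nb}$ for small $\eta>0$. For small $\eta$ it is also a convex combination of $p$, some triangles and the origin, so $\eta p'\in Q$.

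The added triangles have zero cost and zero reward, so $\eta p'$ satisfies (16). By Proposition 4.5, the instance with edge-rewards $\frac25w^a$ and costs $c^a$ is unprofitable. The gap is therefore at least $d/320$. Both statements follow after decreasing $\gamma$ if necessary. □

*Remark 1.* Coincident nodes are only a convenience. There are finitely many cycles, and those of positive reward have positive cost. After the rewards are halved, the instance therefore stays unprofitable when the nodes are moved slightly apart, and (16) stays strict. Only the constant changes.

Theorem 4.1 applies in particular when $Q$ is the whole space. Combining it with Theorem 3.1 gives our final statement.

**Corollary 4.1.** *Fix $\varepsilon>0$ and let $\varepsilon n\le b\le n$. Then $L^n$, the relaxation of Mak and Thomadsen, and $M^{nb}$ all have gap $\Theta(\log n)$. So does $Q\cap M^{nb}$ for every family of relaxations $Q$ of size polynomial in $n$.*

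## 5. Conclusion

For metric costs, non-negative rewards and $b=\Omega(n)$, the degree equations and the facets (6) and (7) estimate the best ratio of reward to cost within a factor $O(\log n)$. The other three classes of facets, the full quadratic knapsack and circuit polytopes, and any polynomial number of further inequalities together improve this worst-case factor by at most a constant.

The lower bound is asymptotic and concerns linear relaxations chosen before the objective. It does not cover branching, semidefinite constraints, or objective-dependent cuts other than those valid for $M^{nb}$. The optimality statement also needs some restriction on $b$. For constant $b$, the polytope $P_{QS}^{nb}$ itself has polynomial size, while $M^{nb}$ has gap $\Omega(n^2)$ by Theorem 3.2. We have not determined the best gap for intermediate $b$, or whether the factor $\log\log b$ in the planar bound can be removed.
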